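\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection .}{0.5em}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection .}{0.5em}{}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{contex}{Example \ref{ex:circle} (continued)}
\numberwithin{equation}{section}

\newcommand{\OT}{\mathrm{OT}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
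\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bg}{{\boldsymbol{\gamma}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Characterization of dual transport optimizers via connectivity\\ for arbitrary marginals and Borel costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To every sequence of couplings with summable excess cost we attach a weighted bipartite graph. For arbitrary marginals on Polish spaces and almost everywhere finite Borel costs, we prove that the dual transport optimizer is unique if and only if one of these graphs is connected. The components of any such graph parametrize all dual optimizers, and a minimum cut formula measures exactly how far apart these can be. This extends results of Acciaio and Neumann for finitely supported marginals. For continuous costs with an integrable bound, the criterion becomes a condition on Cheeger constants. Finally, for generic $C^1$ costs uniqueness is decided by the supports of the primal optimizers alone, while this can fail on an open set of $C^2$ costs.
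\end{abstract}

\section{Introduction.}
The transport problem of Monge and Kantorovich comes with a dual problem, whose solutions act as equilibrium prices and as derivatives of the optimal cost with respect to the marginals. Whether there is only one solution, up to translation, matters for limit laws of empirical transport costs and for the convergence of entropic approximations, see \cite{SHM} and the references there. For finitely supported marginals, Acciaio and Neumann \cite[Theorem 3.9, Corollary 3.14]{AN} give a complete answer. The dual optimizer is unique exactly when the supports of the primal optimizers form a connected graph. Moreover, all dual optimizers arise by adding suitable constants on the components of the support of one primal optimizer.

For more general marginals, connectivity has been used as a sufficient condition. Staudt, Hundrieser and Munk \cite{SHM} consider continuous costs and pass from uniqueness on the components of a support to global uniqueness. Ford \cite[Theorems 1.2, 1.3]{Ford} proves uniqueness for $C^1$ costs and bounded supports that consist of rectifiably connected pieces linked by optimal couplings. There is also an exact criterion of another type, in terms of Rockafellar's sums along chains of points. It appears in the work of Heydenreich, M\"uller, Uetz and Vohra \cite{HMUV} on revenue equivalence, and Ford \cite[Section 4]{Ford} uses these sums to describe the dual optimizers by linear inequalities. This approach needs complementarity at every point of the support of an optimal coupling. It gives the wrong answer already for a lower semicontinuous cost with two values, see Example~\ref{ex:circle}. We are not aware of a necessary and sufficient condition for discontinuous costs, nor of one in terms of connectivity for general marginals.

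In this paper we extend both results of \cite{AN} to arbitrary marginals on Polish spaces and to Borel costs that are bounded below and almost everywhere finite. This is the setting in which Beiglb\"ock and Schachermayer \cite{BS} construct dual optimizers. Primal optimizers need not exist here. Even when they do, they are not enough: apart from the finite case and a case where uniqueness is automatic, there are always two costs with the same primal optimizers of which only one has a unique dual optimizer (Proposition~\ref{prop:sharp}). We therefore superpose a \emph{sequence} of couplings whose excesses over the optimal cost are summable. We call the resulting graph connected if every non-trivial cut is crossed by infinite mass, a measurable version of the infinite flow property of Touri and Nedi\'c \cite{TN}. Our main result, Theorem~\ref{thm:main}, states that the dual optimizer is unique if and only if some such graph is connected. The connecting sequence is obtained by a minimax argument and is not explicit in general. The same argument gives an exact formula for the spread of the dual optimizers (Corollary~\ref{cor:mincut}), and Theorem~\ref{thm:all} describes all of them through the components of the graph.

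Our second contribution is a uniform version of the criterion. For a class of costs that includes $|x-y|^p$ under finite $p$-th moments, uniqueness holds if and only if there are couplings whose excess cost is arbitrarily small relative to their Cheeger constant (Theorem~\ref{thm:cheeger}). For lower semicontinuous costs this is false.

Lastly, we return to the graph formed by the supports of the primal optimizers. For any marginals on a cube and a generic $C^1$ cost, uniqueness is equivalent to the topological connectedness of this graph (Theorem~\ref{thm:generic}). For sufficiency, a single residual set of costs works for all marginals. In particular, for these costs one connected support forces uniqueness, which answers \cite[Open problem 2]{Ford} for generic costs on cubes. In contrast with generic uniqueness of the primal optimizer, which holds in every class $C^r$ (see \cite[Appendix A]{MR}, following Ma\~n\'e and Levin), these statements fail for $r\ge2$ in high dimension.\\

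\noindent{\bf Organization of the rest of the paper.} Section~\ref{sec:prelim} fixes the setting and states the results we quote. Section~\ref{sec:main} contains the uniqueness criterion and the description of all dual optimizers. Section~\ref{sec:cheeger} deals with Cheeger constants, and Section~\ref{sec:generic} with generic costs.

\section{Preliminaries.}\label{sec:prelim}
We collect here the duality theory and the notation for cuts that we need.

\subsection{Optimal Transport with Borel Costs.}\label{sec:setting}
Let $\mu$ and $\nu$ be Borel probability measures on Polish spaces $\X$ and $\Y$. Throughout, $c:\X\times\Y\to(-\infty,\infty]$ is Borel, bounded below and $\mu\otimes\nu$-a.e.\ finite, and the convex set $\Pi_c$ of couplings $\gamma$ of $\mu$ and $\nu$ with $\int c\,d\gamma<\infty$ is non-empty. We put
\[
\OT(c)=\inf_{\gamma\in\Pi_c}\int c\,d\gamma,\qquad e(\gamma)=\int c\,d\gamma-\OT(c),
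\]
and call $e(\gamma)$ the \emph{excess} of $\gamma$. A \emph{primal optimizer} is a coupling with zero excess.

We write $(\varphi\oplus\psi)(x,y)=\varphi(x)+\psi(y)$. A pair of Borel functions $\varphi:\X\to\RR$, $\psi:\Y\to\RR$ is \emph{feasible} if its \emph{slack} $I=c-\varphi\oplus\psi$ is non-negative on $X_0\times Y_0$, for some Borel sets with $\mu(X_0)=\nu(Y_0)=1$. Redefining the functions as $-\infty$ outside these sets gives the convention used in \cite{BS}.

\begin{theorem}[\cite{BS}, Lemma 1.1, Theorem 2]\label{thm:BS}
For a feasible pair, the value $J(\varphi,\psi)=\int\varphi\oplus\psi\,d\gamma$ is the same for all $\gamma\in\Pi_c$, and hence is at most $\OT(c)$. There is a feasible pair with $J(\varphi,\psi)=\OT(c)$.
\end{theorem}

A feasible pair with $J(\varphi,\psi)=\OT(c)$ is a \emph{dual optimizer}. Its slack satisfies
\begin{equation}\label{eq:slack}
I\ge0\quad\gamma\text{-a.s.}\qquad\text{and}\qquad\int I\,d\gamma=e(\gamma)\qquad\text{for all }\gamma\in\Pi_c.
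\end{equation}
The dual optimizer is \emph{unique} if any two dual optimizers agree almost everywhere after a translation $(\varphi,\psi)\mapsto(\varphi+a,\psi-a)$ with $a\in\RR$. We will also use the following minimax theorem.

\begin{theorem}[\cite{Fan}]\label{thm:Fan}
Let $C$ be a non-empty compact convex subset of a Hausdorff topological vector space and $P$ a non-empty convex set. If $F:C\times P\to\RR$ is convex and lower semicontinuous in the first variable and concave in the second, then $\min_C\sup_PF=\sup_P\min_CF$.
\end{theorem}

\subsection{Cuts.}
Our vertex set is the disjoint union $V=\X\sqcup\Y$, with the measure $m=\mu+\nu$ of total mass $2$. A \emph{cut} is a Borel set $S\subseteq V$. It is \emph{trivial} if $m(S)\in\{0,2\}$, and \emph{balanced} if $\mu(S\cap\X)=\nu(S\cap\Y)$. For a cut $S$ and a Borel function $f:V\to\RR$ we set
\[
\partial S=\{(x,y)\in\X\times\Y:1_S(x)\ne1_S(y)\},\qquad \nabla f(x,y)=f(x)-f(y).
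\]
For a coupling $\gamma$, the number $\gamma(\partial S)$ does not change if $S$ is modified by an $m$-null set or replaced by its complement. Moreover,
\begin{equation}\label{eq:balance}
|\mu(S\cap\X)-\nu(S\cap\Y)|\le\gamma(\partial S),
\end{equation}
and Tonelli's theorem gives the coarea formula
\begin{equation}\label{eq:coarea}
\int|\nabla f|\,d\gamma=\int_\RR\gamma(\partial\{f>t\})\,dt.
\end{equation}
The left-hand side is a seminorm in $f$, bounded by $\|f\|_{L^1(m)}$. It is therefore convex and weakly lower semicontinuous on $L^2(m)$.

\section{Connectivity and Dual Optimizers.}\label{sec:main}
We now define the graphs on which our results are based. No assumption is made beyond those of Section~\ref{sec:setting}.

\begin{definition}
A sequence $\bg=(\gamma_k)_{k\ge1}$ in $\Pi_c$ is \emph{admissible} if $\sum_ke(\gamma_k)<\infty$. Its graph $G^\bg$ has vertex set $V$ and edge measure $w=\sum_k\gamma_k$. A cut $S$ is \emph{finite} if $w(\partial S)<\infty$, and $G^\bg$ is \emph{connected} if all finite cuts are trivial. We write $\A^\bg$ for the $\sigma$-algebra generated by the finite cuts.
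\end{definition}

Admissible sequences always exist. The finite cuts form an algebra that contains the Borel null sets, and they are balanced by \eqref{eq:balance}. If all $\gamma_k$ equal one primal optimizer $\gamma$, the finite cuts are those with $\gamma(\partial S)=0$. For finite supports these are the unions of components of the support of $\gamma$.

Summing \eqref{eq:coarea} over $k$ shows that, if $\int|\nabla f|\,dw<\infty$, then $\{f>t\}$ is a finite cut for almost every $t$. Hence
\begin{equation}\label{eq:meas}
\int|\nabla f|\,dw<\infty\quad\Longrightarrow\quad f\text{ is }\A^\bg\text{-measurable}.
\end{equation}

\begin{example}\label{ex:circle}
Let $\mu=\nu$ be Lebesgue measure on $\X=\Y=\RR/\ZZ$, and let $c(x,y)=\omega(y-x)$ for a bounded Borel function $\omega\ge0$ with $\omega(0)=0$. The coupling $\gamma^z$ induced by $x\mapsto x+z$ has excess $\omega(z)$. Suppose that $(z_k)$ contains $0$ infinitely often and that
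\begin{equation}\label{eq:circle}
\sum_k\omega(z_k)<\infty,\qquad\sum_k|1-\mathrm e^{2\pi inz_k}|=\infty\quad\text{for all }n\ge1.
\end{equation}
Then $(\gamma^{z_k})$ is admissible, and its graph is connected. Indeed, let $S=A\sqcup B$ be a finite cut. The terms with $z_k=0$ force $A=B$ up to a null set, so that
\[
\gamma^z(\partial S)=\|1_A-1_A(\cdot+z)\|_{L^1}\ge|\widehat{1_A}(n)|\,|1-\mathrm e^{2\pi inz}|.
\]
By \eqref{eq:circle} the Fourier coefficients $\widehat{1_A}(n)$ vanish for $n\neq0$, and $S$ is trivial.\hfill$\diamond$
\end{example}

\subsection{Differences of Dual Optimizers.}
The \emph{difference} of two dual optimizers $(\varphi,\psi)$ and $(\varphi',\psi')$ is the function $f:V\to\RR$ equal to $\varphi'-\varphi$ on $\X$ and to $\psi-\psi'$ on $\Y$. Let $\D$ be the set of all differences and $\A$ the $\sigma$-algebra they generate. It contains the Borel null sets, since dual optimizers can be modified on such sets. The dual optimizer is unique if and only if all cuts in $\A$ are trivial. We first show how to recognize differences from the primal problem.

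\begin{prop}\label{prop:diff}
Every $f\in\D$ satisfies
\begin{equation}\label{eq:diff}
\int|\nabla f|\,d\gamma\le2e(\gamma)\qquad\text{for all }\gamma\in\Pi_c.
\end{equation}
Conversely, every bounded Borel function satisfying \eqref{eq:diff} belongs to $\D$.
\end{prop}

\begin{proof}
If $I$ and $I'$ are the slacks of the two optimizers, then $\nabla f=I-I'$ wherever $c$ is finite. So \eqref{eq:diff} follows from \eqref{eq:slack}.

For the converse, consider the cost $\tilde c=c-\frac12|\nabla f|$. As $f$ is bounded, it satisfies the standing assumptions and $\Pi_{\tilde c}=\Pi_c$. By \eqref{eq:diff} we have $\int\tilde c\,d\gamma\ge\OT(c)$ for all $\gamma\in\Pi_c$. Since $\tilde c\le c$, this gives $\OT(\tilde c)=\OT(c)$. Let $(\varphi,\psi)$ be a dual optimizer for $\tilde c$. The two pairs $(\varphi\pm\frac12f,\psi\mp\frac12f)$ are feasible for $c$. Their values are at most $\OT(c)$ and have average $\OT(c)$. Thus both are dual optimizers for $c$, and their difference is $f$.
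\end{proof}

The next lemma allows us to treat a whole family of cuts with one coupling.

\begin{lemma}\label{lem:minimax}
Let $C\subseteq L^2(m)$ be a non-empty closed convex set of $[0,1]$-valued functions, let $\lambda_\gamma(C)=\inf_{f\in C}\int|\nabla f|\,d\gamma$, and let $t>0$. If $t\lambda_\gamma(C)\le2e(\gamma)$ for all $\gamma\in\Pi_c$, then $tf\in\D$ for some $f\in C$.
\end{lemma}

\begin{proof}
The set $C$ is weakly compact. The function $F(f,\gamma)=t\int|\nabla f|\,d\gamma-2e(\gamma)$ is convex and weakly lower semicontinuous in $f$, and affine in $\gamma\in\Pi_c$. By assumption $\sup_\gamma\min_fF\le0$. Theorem~\ref{thm:Fan} yields $f\in C$ with $F(f,\gamma)\le0$ for all $\gamma$, and Proposition~\ref{prop:diff} applies to $tf$.
\end{proof}

\subsection{Uniqueness.}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:setting}:
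\begin{itemize}
\item[(i)] every admissible sequence $\bg$ satisfies $\A\subseteq\A^\bg$;
\item[(ii)] some admissible sequence $\bg$ satisfies $\A=\A^\bg$;
\item[(iii)] the dual optimizer is unique if and only if $G^\bg$ is connected for some admissible sequence $\bg$.
\end{itemize}
\end{theorem}

A sequence as in (ii) will be called \emph{maximal}.

\begin{proof}
(i): For $f\in\D$, \eqref{eq:diff} gives $\int|\nabla f|\,dw\le2\sum_ke(\gamma_k)<\infty$. Now use \eqref{eq:meas}.

(ii): Let $H=L^2(V,\A,m)$, a closed subspace of the separable space $L^2(m)$. Choose a dense sequence $(g_j)_{j\ge1}$ in $H^\perp$ and define the closed convex sets
\[
C_j=\Big\{f\in L^2(m):0\le f\le1,\ \int fg_j\,dm\ge1\Big\}.
\]
If a cut $S$ is not in $\A$, then $1_S\notin H$. So $\int_Sg\,dm=2$ for some $g\in H^\perp$, and by density $1_S\in C_j$ for some $j$.

Fix $j$ with $C_j\neq\emptyset$, and $n\ge1$. Bounded differences lie in $H$ and are orthogonal to $g_j$. Hence no positive multiple of an element of $C_j$ is a difference. By Lemma~\ref{lem:minimax} with $t=2^{-j-n}$, there is $\gamma_{j,n}\in\Pi_c$ such that
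\[
2e(\gamma_{j,n})<2^{-j-n}\lambda_{j,n},\qquad\text{where }\lambda_{j,n}=\lambda_{\gamma_{j,n}}(C_j).
\]
In particular $0<\lambda_{j,n}\le1$. Form a block of $\lceil1/\lambda_{j,n}\rceil\le2/\lambda_{j,n}$ copies of $\gamma_{j,n}$. Its total excess is less than $2^{-j-n}$, and it gives mass at least $1$ to $\partial S$ whenever $1_S\in C_j$.

List the terms of all these blocks, together with those of an arbitrary admissible sequence, as a sequence $\bg$. Then $\bg$ is admissible. If $S\notin\A$, choose $j$ with $1_S\in C_j$ and sum over $n$ to get $w(\partial S)=\infty$. Thus $\A^\bg\subseteq\A$, and equality follows from (i).

(iii): The graph $G^\bg$ is connected if and only if all cuts in $\A^\bg$ are trivial. The claim therefore follows from (i) and (ii).
\end{proof}

\begin{remark}[finite supports]\label{rem:finite}
Suppose that the supports are finite, and let $S$ be a cut with $\gamma(\partial S)=0$ for all primal optimizers. Let $\delta>0$ be a lower bound for the excess of the non-optimal vertices of the polytope of couplings. Writing a coupling $\gamma$ as a mixture of vertices gives $\gamma(\partial S)\le e(\gamma)/\delta$. So $S$ is finite for every admissible sequence. It follows that the constant sequence at a primal optimizer of largest support is maximal, and Theorem~\ref{thm:main} reduces to \cite[Corollary 3.14]{AN}.\hfill$\diamond$
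\end{remark}

\begin{contex}
The dual optimizer is unique if and only if
\[
\kappa_n:=\inf_{z:\,nz\ne0}\frac{\omega(z)}{|1-\mathrm e^{2\pi inz}|}=0\qquad\text{for all }n\ge1.
\]
If $\kappa_n>0$, then both $\varphi=\psi=0$ and $\varphi=-\psi=\kappa_n\cos(2\pi n\,\cdot)$ are optimal. If all $\kappa_n$ vanish, choose for all $n,l\ge1$ a point $z$ where the quotient is below $2^{-n-l}$, and repeat it $\lceil|1-\mathrm e^{2\pi inz}|^{-1}\rceil$ times. After inserting zeros we obtain \eqref{eq:circle}. Two cases are instructive. Below, $|z|$ is the distance from $z$ to $0$ in $\RR/\ZZ$.

(a) For $\omega(z)=|z|$ uniqueness fails. Yet each non-trivial cut $S=A\sqcup B$ is infinite for \emph{some} admissible sequence. If $A$ and $B$ differ by a set of positive measure, repeat $\gamma^0$. Otherwise, for each $\eps>0$ some arc of length $\eps$ contains subsets of $A$ and of $A^c$ with the same positive measure. Exchanging them and fixing all other points gives a coupling with $\gamma(\partial S)>0$ and $e(\gamma)\le\eps\gamma(\partial S)$, and we form blocks as above. So it is essential in Theorem~\ref{thm:main} that one sequence serves all cuts.

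(b) Let $\omega=0$ on $\{0,\theta\}$ and $\omega=1$ elsewhere, a lower semicontinuous cost in the spirit of the rotation example in \cite{AP}. The dual optimizer is unique if and only if $\theta$ is irrational. The chain criterion mentioned in the introduction uses
\[
d(x,x')=\inf\sum_{i=0}^{n-1}\big(c(x_{i+1},y_i)-c(x_i,y_i)\big),
\]
where $x_0=x$, $x_n=x'$ and the pairs $(x_i,y_i)$ lie in supports of primal optimizers. It requires $d(x,x')+d(x',x)=0$. Here $d(x,x')=1$ unless $x-x'\in\theta\ZZ$. Thus the chain criterion is violated at almost every pair, whether $\theta$ is rational or not.\hfill$\diamond$
\end{contex}

When uniqueness fails, minimum cuts determine by how much.

\begin{corollary}\label{cor:mincut}
Let $A,B\subseteq V$ be disjoint Borel sets of positive measure, and put $\lambda_\gamma(A,B)=\inf\{\gamma(\partial S):A\subseteq S\subseteq V\setminus B\}$. Then, with $\inf\emptyset=\infty$,
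\[
\sup_{f\in\D}\Big(\essinf_Af-\esssup_Bf\Big)=\inf\Big\{\frac{2e(\gamma)}{\lambda_\gamma(A,B)}:\gamma\in\Pi_c,\ \lambda_\gamma(A,B)>0\Big\}.
\]
\end{corollary}

\begin{proof}
Both sides are non-negative. Let $f\in\D$ with $a=\essinf_Af>b=\esssup_Bf$. For $b<t<a$, the cut $\{f>t\}$ contains $A$ and avoids $B$ up to null sets. By \eqref{eq:coarea} and \eqref{eq:diff}, $(a-b)\lambda_\gamma(A,B)\le2e(\gamma)$, which proves ``$\le$''.

Now let $t\in(0,\infty)$ be at most the right-hand side. Let $C$ consist of the $[0,1]$-valued functions equal to $1$ a.e.\ on $A$ and to $0$ a.e.\ on $B$. By \eqref{eq:coarea}, $\lambda_\gamma(C)=\lambda_\gamma(A,B)$. Lemma~\ref{lem:minimax} gives a difference equal to $t$ on $A$ and to $0$ on $B$, which proves ``$\ge$''.
\end{proof}

The supremum over $A$ and $B$ gives an exact expression for the supremum of the essential oscillations of differences. This is the quantity behind the $L^\infty$ diameter bounds in \cite[Theorem 1.5]{Ford}.

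\subsection{Description of all Dual Optimizers.}
Fix any admissible sequence $\bg$. Since $L^1(m)$ is separable, there are finite cuts $S_1,S_2,\dots$ whose indicators are dense among the indicators of all finite cuts. Define
\[
p=(1_{S_j})_{j\ge1}:V\to Q=\{0,1\}^{\mathbb N}.
\]
We call the fibres of $p$ the \emph{components} of $G^\bg$. A Borel function is $\A^\bg$-measurable if and only if it equals $\alpha\circ p$ a.e.\ for some Borel function $\alpha$ on $Q$. Preimages of cylinder sets are finite cuts and hence balanced. So $p$ maps $\mu$ and $\nu$ to the same probability measure $\rho$ on $Q$.

A pair of real-valued Borel functions $(\varphi_0,\psi_0)$, feasible or not, is \emph{complementary} to $\bg$ if
\[
\int|c-\varphi_0\oplus\psi_0|\,dw<\infty.
\]
Such pairs exist, since by \eqref{eq:slack} every dual optimizer is one. For Borel $\alpha:Q\to\RR$ we write $\varphi^\alpha=\varphi_0+\alpha\circ p$ and $\psi^\alpha=\psi_0-\alpha\circ p$.

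\begin{theorem}\label{thm:all}
Let $\bg$ be admissible and $(\varphi_0,\psi_0)$ complementary to $\bg$. There are Borel sets $X_0\subseteq\X$ and $Y_0\subseteq\Y$ of full measure such that, with
\[
\Delta(s,t)=\inf\{c(x,y)-\varphi_0(x)-\psi_0(y):x\in X_0,\ y\in Y_0,\ p(x)=s,\ p(y)=t\},
\]
the following statements hold.
\begin{itemize}
\item[(i)] Up to null sets, the dual optimizers are exactly the pairs $(\varphi^\alpha,\psi^\alpha)$ for which there is a Borel set $Q_0$ with $\rho(Q_0)=1$ and
\begin{equation}\label{eq:constraints}
\alpha(s)-\alpha(t)\le\Delta(s,t)\qquad\text{for all }s,t\in Q_0.
\end{equation}
\item[(ii)] If $\bg$ is maximal, then for some $\alpha$ and $Q_0$ the inequality \eqref{eq:constraints} holds and is strict whenever $s\ne t$.
\end{itemize}
\end{theorem}

\begin{proof}
(i): Let $(\varphi,\psi)$ be a dual optimizer, and let $f$ equal $\varphi-\varphi_0$ on $\X$ and $\psi_0-\psi$ on $\Y$. Both pairs are complementary to $\bg$, so $\int|\nabla f|\,dw<\infty$. By \eqref{eq:meas}, $(\varphi,\psi)=(\varphi^\alpha,\psi^\alpha)$ a.e.\ for some $\alpha$. Let $K$ be the set of all $\alpha$ obtained in this way. Convergence in $\rho$-measure is separable and metrizable, so $K$ contains a dense sequence $(\alpha_n)$. Choose $X_0$ and $Y_0$ such that all pairs $(\varphi^{\alpha_n},\psi^{\alpha_n})$ have non-negative slack on $X_0\times Y_0$. Then
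\begin{equation}\label{eq:alphan}
\alpha_n(s)-\alpha_n(t)\le\Delta(s,t)\qquad\text{for all }n\ge1,\ s,t\in Q.
\end{equation}
Every $\alpha\in K$ is the pointwise limit, on a set $Q_0$ of full measure, of a sequence taken from the $\alpha_n$. Hence it satisfies \eqref{eq:constraints}.

Conversely, suppose that $\alpha$ satisfies \eqref{eq:constraints}. Then $(\varphi^\alpha,\psi^\alpha)$ has non-negative slack on the product of $X_0\cap p^{-1}(Q_0)$ and $Y_0\cap p^{-1}(Q_0)$, so it is feasible. Fix $k$ and let $g=\nabla(\alpha\circ p)$. Since $g\le c-\varphi_0\oplus\psi_0$ holds $\gamma_k$-a.s., the positive part $g^+$ is $\gamma_k$-integrable. Define $g_M$ like $g$, with $\alpha$ truncated at $\pm M$. Then $\int g_M\,d\gamma_k=0$, because $p$ maps both marginals to $\rho$. Moreover $g_M^\pm\uparrow g^\pm$ as $M\to\infty$. It follows that $g$ is integrable with $\int g\,d\gamma_k=0$, and so
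\[
J(\varphi^\alpha,\psi^\alpha)=\int\varphi_0\oplus\psi_0\,d\gamma_k.
\]
By complementarity and admissibility, the right-hand side tends to $\OT(c)$ as $k\to\infty$. Thus the pair is optimal.

(ii): By density, every difference is a limit in measure of functions $(\alpha_n-\alpha_l)\circ p$. Hence the functions $(\alpha_n-\alpha_1)\circ p$ generate $\A=\A^\bg$ up to null sets. Each coordinate of $Q$ is therefore $\rho$-a.e.\ equal to a Borel function of $(\alpha_n-\alpha_1)_{n\ge1}$. So these functions separate the points of a set $Q_0$ of full measure. By the Borel--Cantelli lemma there are weights $\tau_n>0$ of sum $1$ with $\sum_n\tau_n|\alpha_n|<\infty$ a.e. Shrinking $Q_0$, we may assume this on all of $Q_0$. Put $\alpha=\sum_n\tau_n\alpha_n$ on $Q_0$ and $\alpha=0$ elsewhere. By \eqref{eq:alphan}, $\alpha$ satisfies \eqref{eq:constraints}. For $s\ne t$ in $Q_0$ the numbers $\alpha_n(s)-\alpha_n(t)$ are not all equal, so the inequality is strict.
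\end{proof}

For finite supports and a constant sequence, complementarity means $\varphi_0\oplus\psi_0=c$ on the support of a primal optimizer, and part (i) is \cite[Theorem 3.9]{AN}. Part (ii) is a form of the strict complementarity of Goldman and Tucker \cite{GT}.

\subsection{Primal Optimizers Do Not Suffice.}
If all balanced cuts are trivial, every graph $G^\bg$ is connected and the dual optimizer is unique for every cost. If both supports are finite, uniqueness is determined by the primal optimizers. For all other marginals, no criterion can depend on the set of primal optimizers alone.

\begin{prop}\label{prop:sharp}
Suppose that there is a non-trivial balanced cut and that $\mu$ or $\nu$ has infinite support. Then there are two bounded Borel costs with the same non-empty set of primal optimizers, exactly one of which has a unique dual optimizer.
\end{prop}

\begin{proof}
Let $S=A\sqcup B$ with $0<\mu(A)=\nu(B)<1$. Passing to the complement and exchanging the marginals if necessary, we may assume that $A$ has a Borel partition $(A_n)_{n\ge1}$ into sets of positive measure. Put
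\[
c_1=1_{A\times B^c},\qquad c_2=\sum_{n\ge1}\tfrac1n1_{A_n\times B^c}.
\]
We write $\mu_A$ for $\mu$ conditioned on $A$, and similarly for other sets. The coupling $\gamma_0=\mu(A)\,\mu_A\otimes\nu_B+\mu(A^c)\,\mu_{A^c}\otimes\nu_{B^c}$ has cost zero in both cases. Every coupling satisfies $\gamma(\partial S)=2\gamma(A\times B^c)$. So for both costs the primal optimizers are the couplings with $\gamma(\partial S)=0$.

For $c_1$ we have $\gamma(\partial S)=2e(\gamma)$, so $1_S\in\D$ by Proposition~\ref{prop:diff}. Now let $f$ be a difference for $c_2$. By \eqref{eq:diff} for $\gamma_0$, it is a.e.\ equal to a constant $a$ on $S$ and to a constant $b$ on $V\setminus S$. Let $\tau=\min\{\mu(A_n),\mu(A^c)\}$. The measure $\tau(\mu_{A_n}\otimes\nu_{B^c}+\mu_{A^c}\otimes\nu_B)$ can be completed to a coupling $\gamma$ by adding mass on $A\times B$ and $A^c\times B^c$. Then $\gamma(\partial S)=2\tau$ and $e(\gamma)=\tau/n$. So \eqref{eq:diff} gives $|a-b|\le1/n$ for every $n$, and $f$ is constant.
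\end{proof}

\section{Continuous Costs and Expansion.}\label{sec:cheeger}
Under a mild condition on the cost, connectivity can be made uniform over all cuts. The \emph{Cheeger constant} of a coupling is
\[
h(\gamma)=\inf\Big\{\frac{\gamma(\partial S)}{m(S)}:0<m(S)\le1\Big\},
\]
and the condition we need is
\begin{equation}\label{eq:ac}
\inf\{e(\gamma):\gamma\in\Pi_c\text{ has a bounded density with respect to }\mu\otimes\nu\}=0.
\end{equation}

\begin{lemma}
Condition \eqref{eq:ac} holds if $c$ is upper semicontinuous and $c\le a\oplus b$ for some $a\in L^1(\mu)$ and $b\in L^1(\nu)$.
\end{lemma}

\begin{proof}
We use block approximation, as in \cite{CDPS}. Partition each of $\X$ and $\Y$ into finitely many Borel cells of diameter at most $1/n$ and one further cell of mass at most $1/n$. For $\gamma\in\Pi_c$ let $\gamma_n=\sum\gamma(A\times B)\,\mu_A\otimes\nu_B$, the sum running over cells of positive mass. This is a coupling with bounded density. It gives each product of cells the same mass as $\gamma$, so $\gamma_n\to\gamma$ weakly. Hence $\limsup_n\int c\wedge M\,d\gamma_n\le\int c\,d\gamma$ for every $M$. Finally,
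\[
\int(c-M)^+d\gamma_n\le\int(a-M/2)^+d\mu+\int(b-M/2)^+d\nu,
\]
and the right-hand side tends to $0$ as $M\to\infty$.
\end{proof}

\begin{theorem}\label{thm:cheeger}
Assume \eqref{eq:ac}. The dual optimizer is unique if and only if for every $\eps>0$ there is $\gamma\in\Pi_c$ with $e(\gamma)<\eps h(\gamma)$.
\end{theorem}

\begin{proof}
Let $f\in\D$ have median $a$ with respect to $m$. By \eqref{eq:coarea} and \eqref{eq:diff},
\[
h(\gamma)\,\|f-a\|_{L^1(m)}\le\int|\nabla f|\,d\gamma\le2e(\gamma),
\]
so the condition is sufficient.

Now assume uniqueness and fix $\eps>0$. Choose $\gamma_0$ with $e(\gamma_0)<\eps$ and with density bounded by some constant $K$. Call a cut \emph{bad} if $0<m(S)\le1$ and $\gamma_0(\partial S)<m(S)/4$. Let $\mathcal B$ be the weak closure in $L^2(m)$ of the indicators of bad cuts. It is weakly compact and metrizable.

\emph{Step 1: $\mathcal B$ contains no constant function.}
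For $S=A\sqcup B$ we have
\begin{equation}\label{eq:bad}
\gamma_0(\partial S)=m(S)-2\gamma_0(A\times B)\ge m(S)-\tfrac K2m(S)^2.
\end{equation}
Thus bad cuts satisfy $m(S)\ge1/K$. Suppose that $S_n=A_n\sqcup B_n$ are bad and that $1_{S_n}$ converges weakly to a constant $a$. Then $m(S_n)\to2a$, so $0<a\le\frac12$. The density of $\gamma_0$ is the kernel of a compact operator from $L^2(\nu)$ to $L^2(\mu)$. Therefore $\gamma_0(A_n\times B_n)\to a^2$, and \eqref{eq:bad} gives $\gamma_0(\partial S_n)\to2a(1-a)\ge a$. But the cuts are bad, so this limit is at most $a/2$, a contradiction.

\emph{Step 2: Construction of $\gamma$.}
By Theorem~\ref{thm:main} there is an admissible sequence $(\gamma_k)_{k\ge1}$ with connected graph. Deleting finitely many terms, we may assume that $\sum_{k\ge1}e(\gamma_k)<\eps$. By \eqref{eq:meas}, $\int|\nabla f|\,dw=\infty$ for every $f$ that is not a.e.\ constant. So, by Step 1, the increasing weakly open sets
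\[
\Big\{f\in L^2(m):\sum_{k=1}^N\int|\nabla f|\,d\gamma_k>1\Big\},\qquad N\ge1,
\]
cover $\mathcal B$, and one of them contains $\mathcal B$. For this $N$, every cut with $0<m(S)\le1$, bad or not, satisfies $\sum_{k=0}^N\gamma_k(\partial S)\ge m(S)/4$. The coupling $\gamma=\frac1{N+1}\sum_{k=0}^N\gamma_k$ thus has $h(\gamma)\ge\frac1{4(N+1)}$ and $e(\gamma)<\frac{2\eps}{N+1}\le8\eps h(\gamma)$.
\end{proof}

\begin{contex}
Condition \eqref{eq:ac} cannot be dropped. In case (b) with irrational $\theta$, the dual optimizer is unique. Let $A_n=\{x:nx\in[0,\frac12)\bmod1\}$ and $S_n=A_n\sqcup A_n$, so that $m(S_n)=1$. A coupling $\gamma$ puts mass $e(\gamma)$ outside $\{y-x\in\{0,\theta\}\}$, and therefore $\gamma(\partial S_n)\le e(\gamma)+2|n\theta|$. As $\inf_{n\ge1}|n\theta|=0$, every coupling satisfies $h(\gamma)\le e(\gamma)$.\hfill$\diamond$
\end{contex}

\section{Generic Costs and the Support Graph.}\label{sec:generic}
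Despite Proposition~\ref{prop:sharp}, the primal optimizers do decide uniqueness for most $C^1$ costs in the sense of Baire. Let $\X=\Y=[0,1]^d$ and $C^r=C^r(\X\times\Y)$. The \emph{support graph} has vertex set $W=\supp\mu\sqcup\supp\nu$, and its edge set $E$ is the union of the supports of the primal optimizers. By a \emph{clopen cut} we mean an open and closed subset of $W$ other than $\emptyset$ and $W$. Clopen cuts are non-trivial.

The support graph is \emph{topologically connected} if $E$ meets $\partial S$ for every clopen cut $S$. Equivalently, for each such $S$ some primal optimizer has $\gamma(\partial S)>0$. For finite supports this is the connectivity used in \cite{AN}. By \eqref{eq:balance} it holds if no clopen cut is balanced. This is the case if one of the supports is connected, since then $S$ or $W\setminus S$ lies in the other support.

\subsection{Costs of Class $C^0$ and $C^1$.}
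The proof below approximates the cost by minima of finitely many sums $a_i\oplus b_i$. Its second step is related to revenue equivalence with finitely many alternatives \cite{CO}. Showing that a difference of solutions has a null set of values is a standard device in weak KAM theory, see \cite{FFR}.

\begin{theorem}\label{thm:generic}
Let $d\ge1$ and $r\in\{0,1\}$.
\begin{itemize}
\item[(i)] There is a residual set $\mathcal R\subseteq C^r$ such that, for all $c\in\mathcal R$ and all $\mu,\nu$, uniqueness of the dual optimizer fails if and only if there are a clopen cut $S$ and $t>0$ with
\begin{equation}\label{eq:rigid}
t\gamma(\partial S)\le e(\gamma)\qquad\text{for all couplings }\gamma.
\end{equation}
In particular, uniqueness holds whenever the support graph is topologically connected.
\item[(ii)] For any fixed $\mu,\nu$, there is a residual set of costs in $C^r$ for which the dual optimizer is unique if and only if the support graph is topologically connected.
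\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal T_N$ be the set of functions $\min_{i\le N}a_i\oplus b_i$ with continuous $a_i,b_i$. Consider the open sets
\[
\mathcal U_n=\Big\{c\in C^r:\|c-c'\|_\infty<\frac1{nN}\text{ for some }N\ge1\text{ and }c'\in\mathcal T_N\Big\},
\]
and put $\mathcal R=\bigcap_n\mathcal U_n$.

\emph{Step 1: Each $\mathcal U_n$ is dense.}
It suffices to approximate a polynomial $c$ in $C^1$. Write $z=(x,y)$ and $Z=[-1,2]^{2d}$. Choose $K$ and $\Lambda\ge1$ such that the Hessian of $g=c-K|z|^2$ has its eigenvalues in $[-\Lambda,-1]$ on $Z$. Let $z_1,\dots,z_N$ be a $\delta$-net of $Z$, and let $\ell_i$ be the affine function tangent to $g$ at $z_i$. On $Z$ we have
\[
\tfrac12|z-z_i|^2\le\ell_i(z)-g(z)\le\tfrac\Lambda2|z-z_i|^2.
\]
The function $c'=K|z|^2+\min_i\ell_i$ restricts to an element of $\mathcal T_N$. Any index attaining the minimum at $z\in Z$ satisfies $|z-z_i|\le\sqrt\Lambda\,\delta$. Hence, on $Z$, the function $c'-c=\min_i(\ell_i-g)$ is bounded by $\Lambda\delta^2/2$ and is Lipschitz with constant $\Lambda^{3/2}\delta$. Let $(\eta_s)$ be standard mollifiers. For small $s$, the smooth functions $c+(c'-c)*\eta_s$ on $\X\times\Y$ are within $O(\delta)$ of $c$ in $C^1$, uniformly in $s$. They converge uniformly to $c'$ as $s\to0$, so they eventually belong to $\mathcal U_n$.

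\emph{Step 2: For $c\in\mathcal R$, differences have null range.}
Every dual optimizer $(\varphi,\psi)$ has a continuous version with non-negative slack everywhere. Indeed, if the slack is non-negative on $X_0\times Y_0$, put $\tilde\varphi(x)=\inf_{y\in Y_0}(c(x,y)-\psi(y))$ and $\tilde\psi(y)=\inf_{x\in\X}(c(x,y)-\tilde\varphi(x))$. This pair is continuous, has non-negative slack and dominates $(\varphi,\psi)$ a.e. By optimality the two pairs agree a.e.

Let $f$ be the difference of two such versions, with slacks $I$ and $I'$. Let $\Gamma$ be the support of a primal optimizer, which exists by compactness. Both slacks vanish on $\Gamma$, so $f(x)=f(y)$ for $(x,y)\in\Gamma$. As $\Gamma$ projects onto both supports, $f(W)=\{f(x):(x,y)\in\Gamma\}$.

Take $c'=\min_{i\le N}a_i\oplus b_i$ with $\|c-c'\|_\infty<1/(nN)$, and let $\Gamma_i$ be the part of $\Gamma$ where $c'=a_i\oplus b_i$. For $(x,y),(x',y')\in\Gamma_i$ we have $c'(x,y')+c'(x',y)\le c'(x,y)+c'(x',y')$. Therefore
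\begin{align*}
f(x)-f(x')&=I(x,y')-I'(x,y')\le I(x,y')+I(x',y)\\
&=c(x,y')+c(x',y)-c(x,y)-c(x',y')\le\frac4{nN}.
\end{align*}
So $f(W)$ is covered by $N$ intervals of total length $4/n$. Since $n$ is arbitrary, $f(W)$ is Lebesgue null.

\emph{Step 3: Proof of (i).}
If uniqueness fails, some $f$ as in Step 2 is not constant on $W$. The compact null set $f(W)$ then contains points $a<b$ with no point of $f(W)$ between them. The set $S=W\cap\{f\ge b\}$ is a clopen cut, and \eqref{eq:diff} gives $(b-a)\gamma(\partial S)\le2e(\gamma)$ for all $\gamma$. Conversely, \eqref{eq:rigid} implies $2t1_S\in\D$ by Proposition~\ref{prop:diff}. It also implies $\gamma(\partial S)=0$ for all primal optimizers, which gives the last assertion of (i).

\emph{Step 4: Proof of (ii).}
The compact metric space $W$ has countably many clopen cuts. For each of them, let $F_S$ be the set of $c\in C^r$ having a primal optimizer with $\gamma(\partial S)=0$. The set of couplings is weakly compact, and $1_{\partial S}$ is continuous on $\supp\mu\times\supp\nu$. Hence $F_S$ is closed, and its boundary is nowhere dense. Remove all these boundaries from $\mathcal R$, and let $c$ belong to the remaining residual set.

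By (i), we only need to consider the case where the support graph is not topologically connected. Then $c\in F_S$ for some $S$, and so $c$ is an interior point of $F_S$. Choose a smooth function $\chi$ equal to $1_{\partial S}$ on $\supp\mu\times\supp\nu$. For some $t>0$, the cost $c-t\chi$ has a primal optimizer $\gamma'$ with $\gamma'(\partial S)=0$. For every coupling $\gamma$ we obtain
\[
\int c\,d\gamma-t\gamma(\partial S)\ge\int c\,d\gamma'\ge\OT(c).
\]
This is \eqref{eq:rigid}, so uniqueness fails.
\end{proof}

\subsection{Costs of Class $C^2$.}
We end by showing that neither part of Theorem~\ref{thm:generic} extends to $r\ge2$. The example uses a critical arc in the sense of Whitney \cite{Wh}, and the point is that non-uniqueness survives all small perturbations of the cost. The dyadic construction in the proof follows Lyons and Victoir \cite{LV}. We make no attempt to minimize the dimension.

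\begin{prop}
For $d$ large enough there are marginals $\mu=\nu$ whose support is an arc, and a $C^2$-neighbourhood of $|x-y|^2$ in which no cost has a unique dual optimizer.
\end{prop}

\begin{proof}
Assouad's theorem \cite{As} states that a doubling metric space, with its metric raised to a power in $(0,1)$, has a bi-Lipschitz embedding into a Euclidean space. So for large $d$ there are $L\ge1$ and $\xi:[0,1]\to[0,1]^d$ with
\[
L^{-1}|s-t|^{1/4}\le|\xi_s-\xi_t|\le L|s-t|^{1/4}.
\]
Let $\mu=\nu$ be the image of Lebesgue measure under $\xi$. Consider $c=|x-y|^2+g$, where the mixed Hessian of $g$ has operator norm at most $\beta/L^2$. For a function $a$ to be chosen, put
\[
R(s,t)=g(\xi_s,\xi_t)-g(\xi_t,\xi_t)-a(s)+a(t).
\]
Then $R(t,t)=0$ and, whatever $a$ is,
\begin{equation}\label{eq:defect}
\begin{split}
|R(s,u)+R(u,t)-R(s,t)|&=|g(\xi_s,\xi_u)-g(\xi_u,\xi_u)+g(\xi_u,\xi_t)-g(\xi_s,\xi_t)|\\
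&\le\beta|s-u|^{1/4}|u-t|^{1/4}.
\end{split}
\end{equation}

We define $a$ on the dyadic points recursively. Let $a(0)=0$ and choose $a(1)$ with $R(0,1)=0$. If $s<t$ are neighbours in $2^{-n}\ZZ\cap[0,1]$ with midpoint $u$, choose $a(u)$ such that $R(s,u)=R(u,t)$. Let $r_n$ be the maximum of $|R(s,t)|$ over such neighbours. By \eqref{eq:defect}, $2r_{n+1}\le r_n+\beta2^{-(n+1)/2}$, and by induction $r_n\le2\beta2^{-n/2}$.

For dyadic $s$ let $s_k=2^{-k}\lfloor2^ks\rfloor$. The points $s_k\le s_{k+1}$ are equal or neighbours at level $k+1$. Hence \eqref{eq:defect} gives $|R(s_k,s)|\le|R(s_{k+1},s)|+3\beta2^{-(k+1)/2}$. Since $s_k=s$ eventually, summation yields $|R(s_n,s)|\le8\beta2^{-n/2}$. Applying \eqref{eq:defect} to the triple $(s,s_n,s)$, we also get $|R(s,s_n)|\le9\beta2^{-n/2}$.

Now let $s,t$ be dyadic with $2^{-n-1}<|s-t|\le2^{-n}$. Then $s_n$ and $t_n$ are equal or neighbours at level $n$, so $|R(s_n,t_n)|\le3\beta2^{-n/2}$ in either order. Two more applications of \eqref{eq:defect}, along $s,s_n,t_n,t$, give
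\begin{equation}\label{eq:holder}
|R(s,t)|\le M\beta|s-t|^{1/2}
\end{equation}
with an absolute constant $M$. In particular $a$ is uniformly continuous. It extends to $[0,1]$, and \eqref{eq:holder} then holds for all $s,t$.

Let $\beta>0$ be so small that $\kappa=L^{-2}-M\beta>0$. Define $\varphi(\xi_s)=a(s)$ and $\psi(\xi_t)=g(\xi_t,\xi_t)-a(t)$. The slack of this pair at $(\xi_s,\xi_t)$ is
\[
|\xi_s-\xi_t|^2+R(s,t)\ge\kappa|s-t|^{1/2}\ge\kappa|s-t|,
\]
and it vanishes for $s=t$. Thus $(\varphi,\psi)$ is feasible, and so is the pair with values $\varphi(\xi_s)+\kappa s$ and $\psi(\xi_t)-\kappa t$. Both have zero slack on the diagonal, which carries a coupling. Hence both are dual optimizers, and their difference is not constant.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AN} B. Acciaio and B. A. Neumann. Characterization of transport optimizers via graphs and applications to Stackelberg--Cournot--Nash equilibria. arXiv:2306.03843, 2023.
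\bibitem{AP} L. Ambrosio and A. Pratelli. Existence and stability results in the $L^1$ theory of optimal transportation. In \emph{Optimal Transportation and Applications}, Lecture Notes in Math. 1813, Springer, 2003.
\bibitem{As} P. Assouad. Plongements lipschitziens dans $\RR^n$. \emph{Bull. Soc. Math. France} 111:429--448, 1983.
\bibitem{BS} M. Beiglb\"ock and W. Schachermayer. Duality for Borel measurable cost functions. \emph{Trans. Amer. Math. Soc.} 363:4203--4224, 2011. Numbering as in arXiv:0807.1468.
\bibitem{CDPS} G. Carlier, V. Duval, G. Peyr\'e and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. \emph{SIAM J. Math. Anal.} 49:1385--1418, 2017.
\bibitem{CO} K.-S. Chung and W. Olszewski. A non-differentiable approach to revenue equivalence. \emph{Theoretical Economics} 2:469--487, 2007.
\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA} 39:42--47, 1953.
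\bibitem{FFR} A. Fathi, A. Figalli and L. Rifford. On the Hausdorff dimension of the Mather quotient. \emph{Comm. Pure Appl. Math.} 62:445--500, 2009.
\bibitem{Ford} W. Ford. Quantitative uniqueness of Kantorovich potentials. arXiv:2603.29595, 2026.
\bibitem{GT} A. J. Goldman and A. W. Tucker. Theory of linear programming. In \emph{Linear Inequalities and Related Systems}, Princeton University Press, 1956.
\bibitem{HMUV} B. Heydenreich, R. M\"uller, M. Uetz and R. V. Vohra. Characterization of revenue equivalence. \emph{Econometrica} 77:307--316, 2009.
\bibitem{LV} T. Lyons and N. Victoir. An extension theorem to rough paths. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 24:835--847, 2007.
\bibitem{MR} R. J. McCann and L. Rifford. The intrinsic dynamics of optimal transport. \emph{J. \'Ec. polytech. Math.} 3:67--98, 2016.
\bibitem{SHM} T. Staudt, S. Hundrieser and A. Munk. On the uniqueness of Kantorovich potentials. arXiv:2201.08316, 2022.
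\bibitem{TN} B. Touri and A. Nedi\'c. On ergodicity, infinite flow, and consensus in random models. \emph{IEEE Trans. Automat. Control} 56:1593--1605, 2011.
\bibitem{Wh} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1:514--517, 1935.
\end{thebibliography}

\end{document}
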